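\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{Private Information Retrieval With Prescribed Privacy Sets: A Short Proof of Capacity Results for Paths and Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nomeir, Meel and Ulukus recently studied private information retrieval over graph-based storage, where each server has its own set of message indices that it must be unable to tell apart. Their two central results are the capacity $\frac{N-1}{2N-3}$ of the $N$-server path under modified edge-servers privacy, for equal-length messages, and the capacity $\frac{1}{h+2}$ of the cycle under two-sided $h$-neighbor privacy, for $2h+3\le N$. We prove both by one short, self-contained argument. A single use of the chain rule bounds the download for a request in terms of the two runs of messages beside the requested one, and these runs are then matched in pairs. With no extra work, the argument gives the capacity of the path under two-sided $h$-neighbor and modified edge-servers privacy, for equal-length messages and all $0\le h\le N-3$; the earlier bounds for this setting do not meet in general. The method also gives the capacity with extremely private messages of equal length, on every cycle, and on paths when the set of such messages is nonempty and, for even $N$, is not a single end message. Finally, it recovers the capacity of cycles whose non-oblivious servers are locally private and form a vertex cover.
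\end{abstract}

\section{Introduction and Motivation}
In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers without disclosing its index to any single server. The capacity under full replication is found in \cite{c_pir}. In graph PIR \cite{raviv,banawan,sadeh}, the servers are the vertices of a graph and each message is an edge, stored at its endpoints. The capacity is then $\frac{2}{N+1}$ for the cycle \cite{banawan} and $\frac{2}{N}$ for the path \cite{kong}. Local PIR \cite{local_conf,local_jour} hides an index only from the servers that hold the message.

Nomeir, Meel and Ulukus \cite{source} interpolate between these models by giving each server its own privacy set. We regard the pair \cite[Theorems 5 and 15]{source}, for the path and for the cycle, as their main theorem; these are also the two exact capacity results of the conference version \cite{source_conf}. The two are proved separately there. The path converse rests on an interference bound with five cases, three of which are taken from \cite{local_conf}. Its extension to $h$ neighbors \cite[Theorem 8]{source} treats two ranges of $h$, with seven ranges of the requested index in each, and in general falls short of the achievable rate.

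In this paper, we prove both results, and close that gap, with a single argument (Theorem~\ref{thm_main}). We call the runs of up to $h+1$ messages on the two sides of a requested message its \emph{arms}. An arm that reaches an end of the path can be read in either direction, and so costs at least half its length. Every other arm is the right arm of one request and the left arm of another, and the two requests together pay its full length. A two-symbol scheme pays exactly these amounts. All the information theory is in the two displayed estimates that prove Lemma~\ref{lem}, and no outside result is used. The remaining exact capacity theorems \cite[Theorems 9, 16 and 17]{source} follow from the same lemma, the first for a nonempty set of extremely private messages. We do not treat the other bounds in \cite{source}.

Several ingredients are known. Lemma~\ref{lem}(i) is, for graphs, \cite[Lemma 3]{sadeh}, and the identity \eqref{eq_priv} is standard \cite{sadeh,local_conf}. Lemma~\ref{lem}(ii) is a form of the successive conditioning used in PIR converses since \cite{c_pir}; see also \cite[Theorem 9]{sadeh}. For the cycle, the bound \eqref{eq_arms} is obtained in \cite{source} through mutual information, so in that case we only shorten the derivation. Reference \cite{source} also averages over the two servers of a single end message. The scheme is \cite[Construction 1]{kong}, truncated as in \cite{source}. What we add is the reversal and matching of whole arms, which removes the case analysis and treats the two graphs together.

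Section~\ref{sec_form} fixes the model and Section~\ref{sec_ex} gives an example. Sections~\ref{sec_gen} and~\ref{sec_main} contain the entire proof of the main theorem. Section~\ref{sec_more} derives the further capacity results, and Section~\ref{sec_conc} concludes.

\emph{Notations:} We write $[a:b]=\{a,\ldots,b\}$, which is empty if $b<a$, and $[a]=[1:a]$. The collection of all messages except $W_j$ is $W_{-j}$. Entropies are in $q$-ary units.

\section{Problem Formulation}\label{sec_form}
\subsection{Preliminaries}
Server $n\in[N]$ stores the messages indexed by $\cI_n$ and has a \emph{privacy set} $\cP_n$, where $\cI_n\subseteq\cP_n\subseteq[K]$. We say that server $n$ is \emph{private for $k$} if $k\in\cP_n$.

On both the path $\mathbf{P}_N$ and the cycle $\mathbf{C}_N$, message $j$ is stored at servers $j$ and $j+1$. On the path, $K=N-1$, and servers $1$ and $N$ are the \emph{leaves}. On the cycle, $K=N$, and indices are read modulo $N$. We assume $N\ge3$, since $\mathbf{P}_2$ has a single message and capacity $1$.

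\begin{definition}[Arc]
An arc is a set $[a:b]$ of consecutive message indices.
\end{definition}

\subsection{Problem Statement}
We use the model of \cite{source}. The messages are independent, and $W_j$ is uniform on $\mathbb{F}_q^{L_j}$. To retrieve $W_k$, the user sends a possibly null query $Q_n^{[k]}$ to each server $n$. The family $\cQ$ of all queries is independent of the messages. The answer $A_n^{[k]}=\varphi_n(Q_n^{[k]},W_{\cI_n})$ is a function of the query and the storage of the server. A scheme must satisfy
\begin{align}
&H(W_k\,|\,A_{[N]}^{[k]},\cQ)=0 \text{ for every } k, &&\text{(decodability)}\\
&Q_n^{[k]} \text{ has the same distribution for all } k\in\cP_n, \text{ for every } n. &&\text{(privacy)}
\end{align}
For a uniform index $\theta$, the second condition says that $I(\theta;Q_n^{[\theta]}\,|\,\theta\in\cP_n)=0$. The download for $W_k$ is $D_k=\sum_n H(A_n^{[k]})$, the rate is $\sum_k L_k/\sum_k D_k$, and the capacity $C$ is the supremum of the rates.

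By \emph{equal lengths} we mean that the supremum is over schemes with $L_1=\cdots=L_K=L$, for any $L$. This is assumed explicitly in \cite{source_conf}, and is used in the proofs of Theorems 5, 8, 15 and 16 of \cite{source}.

\section{Motivating Example}\label{sec_ex}
\begin{example}[$\mathbf{P}_5$ with modified edge-servers privacy]\label{ex}
Let $\cP_1=\cP_2=\{1,2\}$, $\cP_3=\{2,3\}$ and $\cP_4=\cP_5=\{3,4\}$, with equal lengths. Let $X_j,Y_j$ be the two halves of $W_j$ in a random order. The scheme in Table~\ref{tab} has total download $7L$. The last column previews the converse. There, $f_j$ and $g_j$ measure what servers $j$ and $j+1$ reveal about $W_j$, and $f_j+g_j\ge L$. The term $f_2$ pairs with $g_2$, the term $f_3$ pairs with $g_3$, and each maximum is at least $L/2$. The column thus sums to at least $7L$, and $C=\frac47$.
\end{example}

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|c|c||c|}
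\hline
 & server 1 & server 2 & server 3 & server 4 & server 5 & lower bound on $D_k$\\ \hline
$k=1$ & $X_1$ & $Y_1+Y_2$ & $Y_2$ & & & $L+f_2$\\ \hline
$k=2$ & $X_1$ & $X_1+X_2$ & $Y_2+Y_3$ & $Y_3$ & & $L+\max(f_1,g_1)+f_3$\\ \hline
$k=3$ & & $X_2$ & $X_2+X_3$ & $Y_3+Y_4$ & $Y_4$ & $L+g_2+\max(f_4,g_4)$\\ \hline
$k=4$ & & & $X_3$ & $X_3+X_4$ & $Y_4$ & $L+g_3$\\ \hline
\end{tabular}
\caption{Scheme and converse for Example~\ref{ex}.}\label{tab}
\end{table}

\section{Results on General Graphs}\label{sec_gen}
For $j\in\cI_n$, let $s_{n,j}=H(A_n^{[j]}\,|\,W_{-j},\cQ)$.

\begin{lemma}\label{lem}
For any storage and any privacy sets, every scheme satisfies the following.
\begin{enumerate}
\item[(i)] For every $j$, we have $\sum_{n:\,j\in\cI_n}s_{n,j}\ge L_j$.
\item[(ii)] Let $n_1,\ldots,n_m$ be a list of servers that are private for $k$. For each $i$, let $j_i\ne k$ be a message stored at $n_i$ and at no earlier server of the list. Then $D_k\ge L_k+\sum_{i}s_{n_i,j_i}$.
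\end{enumerate}
\end{lemma}

\begin{Proof}
By decodability,
\begin{align}
L_j=H(W_j\,|\,W_{-j},\cQ)\le\sum_{n}H(A_n^{[j]}\,|\,W_{-j},\cQ).
\end{align}
The servers that do not store $W_j$ contribute zero, which gives (i).

Since $\cQ$ is independent of the messages, $H(A_n^{[k]}\,|\,W_{-j},\cQ)$ is the mean of the function $x\mapsto H(\varphi_n(x,W_{\cI_n})\,|\,W_{-j})$ at $x=Q_n^{[k]}$. Hence, by privacy,
\begin{align}\label{eq_priv}
H(A_n^{[k]}\,|\,W_{-j},\cQ)=s_{n,j},\qquad j\in\cI_n,\ k\in\cP_n.
\end{align}
In (ii), $W_k$ and the answers of $n_1,\ldots,n_{i-1}$ are functions of $(W_{-j_i},\cQ)$. Decodability and the chain rule therefore give
\begin{align}
D_k\ge H(W_k,A_{n_1}^{[k]},\ldots,A_{n_m}^{[k]}\,|\,\cQ)\ge L_k+\sum_{i}H(A_{n_i}^{[k]}\,|\,W_{-j_i},\cQ),
\end{align}
and (ii) follows from \eqref{eq_priv}.
\end{Proof}

\section{Results on Path and Cyclic Graphs}\label{sec_main}
Put $f_j=s_{j,j}$ and $g_j=s_{j+1,j}$. For an arc $\cS$, let $f(\cS)$, $g(\cS)$ and $L(\cS)$ be the sums of $f_j$, $g_j$ and $L_j$ over $j\in\cS$. By Lemma~\ref{lem}(i),
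\begin{align}\label{eq_pair}
f(\cS)+g(\cS)\ge L(\cS).
\end{align}

We build the list in Lemma~\ref{lem}(ii) one arc at a time. Let $\cS=[a:b]$ avoid $k$, and suppose that none of its servers $a,\ldots,b+1$ is listed yet.
\begin{itemize}
\item To \emph{read $\cS$ rightward}, append servers $a,\ldots,b$ with messages $a,\ldots,b$. This adds $f(\cS)$.
\item To \emph{read $\cS$ leftward}, append servers $b+1,\ldots,a+1$ with messages $b,\ldots,a$. This adds $g(\cS)$.
\end{itemize}
Each appended server brings a message that no earlier server stores, so a reading is allowed whenever the appended servers are private for $k$. If both readings are allowed, the better one adds at least $L(\cS)/2$, by \eqref{eq_pair}.

\begin{theorem}[Paths and cycles with two-sided $h$-neighbor privacy]\label{thm_main}\mbox{}
\begin{enumerate}
\item[(a)] On $\mathbf{P}_N$, let $0\le h\le N-3$, let $\cP_n=[n-h-1:n+h]\cap[K]$ for $n\in[2:N-1]$, and let $\cP_1=\cP_2$ and $\cP_N=\cP_{N-1}$ (modified edge-servers privacy). With equal lengths,
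\begin{align}
C=\frac{2(N-1)}{(h+2)(2N-h-3)}.
\end{align}
In particular, $C=\frac{N-1}{2N-3}$ for $h=0$.
\item[(b)] On $\mathbf{C}_N$, let $h\ge0$ with $2h+3\le N$, and let $\cP_n=[n-h-1:n+h]$. With equal or unrestricted lengths,
\begin{align}
C=\frac{1}{h+2}.
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) with $h=0$ is \cite[Theorem 5]{source}, and part (b) is \cite[Theorem 15]{source}. For general $h$, part (a) shows that the lower bound in \cite[Theorem 8]{source} is tight.
\end{remark}

\begin{Proof}
Let $\cB_k=[\ell_k:r_k]$ be the arc $[k-h-1:k+h+1]$, intersected with $[K]$ on the path. The arms of $k$ are $\cU_k=[\ell_k:k-1]$ and $\cV_k=[k+1:r_k]$. By the choice of the privacy sets, the servers private for $k$ are $\ell_k+1,\ldots,r_k$, together with any leaf whose message lies in $\cB_k$.

\emph{Converse.} Read $\cV_k$ rightward and then $\cU_k$ leftward. This is allowed on the cycle too, since the $2h+3$ servers $\ell_k,\ldots,r_k$ are distinct. We obtain
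\begin{align}\label{eq_arms}
D_k\ge L_k+g(\cU_k)+f(\cV_k).
\end{align}
On the path, the two arms are stored on disjoint sets of servers. If an arm contains message $1$ or $K$, then all its servers are private for $k$. We read such an arm in the better direction, and replace its term in \eqref{eq_arms} by half its length.

The other nonempty arms are the arcs of $h+1$ messages: all such arcs on the cycle, and those inside $[2:K-1]$ on the path. Each such arc $\cS=[a:a+h]$ occurs exactly twice, as $\cV_{a-1}$ and as $\cU_{a+h+1}$, and its two terms add up to $f(\cS)+g(\cS)\ge L(\cS)$. Summing over $k$ thus gives
\begin{align}\label{eq_sum}
\sum_k D_k\ge\sum_k\Big(L_k+\tfrac12L(\cU_k)+\tfrac12L(\cV_k)\Big).
\end{align}
On the cycle, every message lies in $2h+2$ arms, so the right side is $(h+2)\sum_kL_k$. On the path with equal lengths, it is $\frac L2\sum_k(|\cB_k|+1)$. As there are $K-t$ pairs of messages at distance $t$,
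\begin{align}\label{eq_count}
\sum_k(|\cB_k|+1)=2K+2\sum_{t=1}^{h+1}(K-t)=(h+2)(2N-h-3).
\end{align}
This proves both upper bounds.

\emph{Achievability.} Let $L=2$, and let $X_j,Y_j$ be the two symbols of $W_j$ in an order that the user picks uniformly and independently for each $j$. To retrieve $W_k$, the user asks servers $\ell_k,\ldots,k$ and servers $k+1,\ldots,r_k+1$, respectively, for
\begin{align}
X_{\ell_k},\ X_{\ell_k}+X_{\ell_k+1},\ \ldots,\ X_{k-1}+X_k
\qquad\text{and}\qquad
Y_k+Y_{k+1},\ \ldots,\ Y_{r_k-1}+Y_{r_k},\ Y_{r_k}.
\end{align}
(On the cycle with $N=2h+3$, servers $\ell_k$ and $r_k+1$ coincide. That server sends both symbols, and it is not private for $k$.) Successive subtraction from the two ends gives $X_k$ and $Y_k$. A server that is private for $k$ is asked to add one symbol from each of its messages, at independent uniform positions, so privacy holds. The download is $|\cB_k|+1$ symbols. This equals $2h+4$ on the cycle and sums to \eqref{eq_count} on the path, which gives the two stated rates.
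\end{Proof}

\begin{remark}
Equal lengths are needed in part (a). Take $h=0$ and $N\ge6$, give $W_1$ and $W_2$ length $2t$, and give the other messages length $1$. Let every server always send its short messages. For $k\in\{1,2,3\}$, also download the entries of row $k$ of Table~\ref{tab}, with the terms of $W_3$ and $W_4$ deleted. As $t\to\infty$, the rate tends to $\frac47>\frac{N-1}{2N-3}$.
\end{remark}

\section{Results on Extremely Private Messages and Oblivious Servers}\label{sec_more}
Following \cite{source}, a message is \emph{extremely private} if every server is private for it, and server $n$ is \emph{oblivious} if $\cP_n=[K]$.

\begin{theorem}[Local privacy with extremely private messages]\label{thm_ext}
Let $\cE\subseteq[K]$ and $\cP_n=\cI_n\cup\cE$ for all $n$, with equal lengths.
\begin{enumerate}
\item[(a)] On $\mathbf{P}_N$, suppose that $\cE\ne\emptyset$ and, if $N$ is even, that $\cE$ is neither $\{1\}$ nor $\{K\}$. With $e=|\cE\cap\{1,K\}|$,
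\begin{align}
C=\frac{2(N-1)}{4N-6+|\cE|(N-4)+e}.
\end{align}
\item[(b)] On $\mathbf{C}_N$,
\begin{align}
C=\frac{2N}{4N+|\cE|(N-3)}.
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}
For odd $N$, part (a) is \cite[Theorem 9]{source}; even $N$ is left open there. The condition $\cE\neq\emptyset$ is not stated in \cite{source}, but it is necessary, because the local PIR capacity for odd $N$ is $\frac{N-1}{2N-4}$ \cite{local_conf}. Part (b) is \cite[Theorem 16]{source}, whose proof uses the scheme of \cite{banawan} with $L=4\binom N2$. Here $L=2$ suffices; for $\cE=[N]$, a scheme with short messages is already given in \cite{keramaati}.
\end{remark}

\begin{Proof}
For $k\in\cE$, let $m_k$ be the number of messages outside $\{k-1,k,k+1\}$. Let $m_k=0$ for $k\notin\cE$, and put $M=\sum_km_k$. Then $M=|\cE|(N-4)+e$ on the path and $M=|\cE|(N-3)$ on the cycle. We must show that the least total download is $(4N-6+M)\frac L2$ on the path and $(4N+M)\frac L2$ on the cycle.

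\emph{Achievability.} On the path, use the scheme of Theorem~\ref{thm_main} with $h=0$, but take $\cB_k=[K]$ for $k\in\cE$. This adds $M$ symbols. Decodability and privacy hold as before, for every $\cE$.

On the cycle, let server $1$ play both leaves of $\mathbf{P}_{N+1}$ and run this path scheme. It downloads $4N-2+|\cE|(N-3)+e$ symbols, where $e=|\cE\cap\{1,N\}|$. For each of the $2-e$ indices in $\{1,N\}\setminus\cE$, also ask server $1$ for whichever of $X_1,Y_N$ it does not already send. Server $1$ is now asked for $(X_1,Y_N)$ for every $k\in\cP_1$, so the scheme is private. It downloads $4N+M$ symbols in total.

\emph{Converse.} Read $\{k+1\}$ rightward and $\{k-1\}$ leftward, when these messages exist. If $k\in\cE$, the remaining $m_k$ messages form one arc on the cycle, and at most one arc on each side of $k$ on the path. Reading these arcs in their better directions gives
\begin{align}\label{eq_ext}
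D_k\ge L+g_{k-1}+f_{k+1}+m_k\tfrac L2,
\end{align}
where $g_0=f_{K+1}=0$ on the path. On the cycle, summing over $k$ and using \eqref{eq_pair} finishes the proof. On the path, the right sides sum to at least
\begin{align}
(4N-6+M)\tfrac L2-\big(\tfrac L2-g_1\big)-\big(\tfrac L2-f_K\big),
\end{align}
so it remains to recover the two subtracted terms.

Suppose that $\cE$ contains some $k\ge2$. If $k=2$, read $\{1\}$ in the better direction, which earns at least $\frac L2$ in place of $g_1$. If $k\ge3$, read $\{1\}$ rightward and then $[2:k-2]$ in the better direction, so that message $1$ earns $f_1\ge L-g_1$ in place of $\frac L2$. Either way, we may add $\frac L2-g_1$ to the right side of \eqref{eq_ext} for this $k$. By reflection, any $k'\in\cE$ with $k'\le K-1$ supplies $\frac L2-f_K$. We may take $k'=k$, since the two changes then involve servers on opposite sides of message $k$.

Up to reflection, only the case $\cE=\{1\}$ with $N$ odd is left. By \eqref{eq_priv}, $H(A_n^{[1]})\ge s_{n,j}$ for all $n$ and all $j\in\cI_n$. Use $f_1,f_2,g_K$ at servers $1,2,N$, and use $f_j+g_j\ge L$ at the pairs of servers $(j,j+1)$ for $j=3,5,\ldots,N-2$. Then $D_1\ge f_1+f_2+g_K+(N-3)\frac L2$. This is the right side of \eqref{eq_ext} plus $f_1+g_K-L$, and $f_1+g_K-L\ge L-g_1-f_K$, as required.
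\end{Proof}

\begin{theorem}[Cycles with oblivious servers]\label{thm_obl}
On $\mathbf{C}_N$, let $\cP_n=[N]$ for $n\in\cO$ and $\cP_n=\cI_n$ otherwise, where $[N]\setminus\cO$ is a vertex cover. With equal or unrestricted lengths, $C=\frac12$.
\end{theorem}

\begin{remark}
This is \cite[Theorem 17]{source}. The scheme below is a variant of the vertex cover schemes in \cite{local_conf,source}, and it works for any message lengths.
\end{remark}

\begin{Proof}
The converse is Theorem~\ref{thm_main}(b) with $h=0$, since larger privacy sets only add constraints. For achievability, assign each message to one non-oblivious server that stores it. A non-oblivious server $n$ sends all its assigned messages whenever $k\in\cI_n$, and no other query is made. The scheme is decodable and private, and each message is sent for exactly two values of $k$.
\end{Proof}

\section{Conclusion and Future Work}\label{sec_conc}
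In the settings of Theorem~\ref{thm_main}, an optimal scheme pays, on average over the requests, for the desired message and for half of each message in its two arms. One chain rule and one matching show that no scheme pays less. The matching uses the symmetry of the privacy sets, and the reversal of an end arm uses privacy at the leaf. One of these is missing under one-sided privacy, and on paths whose leaves have unmodified privacy sets \cite[Theorems 6, 7 and 14]{source}. Lemma~\ref{lem} still applies there, but we do not know whether it determines the capacity.

\end{document}
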